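\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\s{{\mathbb S}}
\def\R{{\mathbf R}}
\def\C{{\mathbf C}}
\def\e{\varepsilon}
\def\im{\operatorname{Im}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{\LARGE\bf Principal manifolds of Euclidean data: which shapes can occur?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the spaces that finite sets of vectors can approximate in Gromov's observable distance. They are those whose finite subsets embed almost isometrically in quadratic Wasserstein spaces over Euclidean spaces, and they include round spheres and projective spaces with the geodesic distance. Our main result is that the Riemannian manifolds in this class are rigid. Such a manifold is automatically real analytic, its Grauert tube is entire, and its exponential maps are globally non-expanding. Consequently, a generic closed manifold of dimension $m\geq 2$ stays at a positive distance from all Euclidean datasets of all ambient dimensions, and so does every closed manifold whose Betti numbers add up to more than $2^m$. We list the topological types that occur for $m\leq 3$, and the simply connected ones for $m=4,5$. The proof rests on Loewner's theorem about matrix monotone functions.
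\end{abstract}

\section{Introduction}

To say that a dataset has low intrinsic dimension is usually to say that some low-dimensional manifold describes it well. Pestov \cite{Pe07} proposed a precise meaning for this: the dataset and its principal manifold should be close in Gromov's distance, so that every feature of either one is nearly a feature of the other. His second axiom of intrinsic dimension is built on this idea. The notion is a generous one. It disregards high-dimensional noise \cite{Pe08}, and it does not ask the manifold to lie in the same space as the data. Suppose, then, that the data are vectors with the Euclidean distance, and that their number and length are unrestricted. What principal manifolds can they have?

We first answer this for arbitrary spaces with metric and measure, including the $k$-point ``singular principal manifolds'' of \cite{Pe07}. The measure turns out to be irrelevant, and the condition on the metric is expressed through optimal transport (Theorem \ref{th:class}). Many curved spaces qualify which are not subsets of any Hilbert space. For instance, straight-line distances between data points can imitate the arc length on a circle.

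One might now expect that any Riemannian manifold can be imitated, perhaps subject to a curvature inequality. Our main result (Theorem \ref{th:main}) shows that the restrictions are of a different kind. A smooth Riemannian metric which is a limit of Euclidean datasets has to be real analytic. Moreover, all its geodesics continue to all complex times: the manifold has an entire Grauert tube, a rare property studied in complex geometry. In particular, a simply connected principal manifold is determined by any small piece of itself.

The reason is the following. Geodesics of a principal manifold lift to straight lines in a Hilbert space, and the tangent spaces lift with them. The inner products between the lifted tangent spaces are divided differences of one matrix function, a ratio of Jacobi fields. Gram matrices are positive semidefinite, and by a classical theorem of Loewner a function with positive semidefinite matrices of divided differences extends holomorphically to the upper half-plane.

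The topology is restricted as well. In low dimensions the restrictions match the available examples, and we obtain complete lists (Theorem \ref{th:top}). Earlier work is discussed in Subsection \ref{ss:other}.

\section{Preliminaries}

\subsection{Gromov limits as models for principal manifolds}

A {\em space with metric and measure} is a complete separable metric space with a Borel probability measure of full support. A {\em feature} is a $1$-Lipschitz real function. The {\em Gromov distance} $d_{conc}(X,Y)$ is the infimum of those $\e>0$ for which there are jointly distributed random points $x\in X$, $y\in Y$, with the given laws, such that every feature $f$ of $X$ is {\em matched} by a feature $h$ of $Y$,
\[\Pr[\,\abs{f(x)-h(y)}>\e\,]<\e,\]
and every feature of $Y$ is likewise matched by one of $X$. It is a metric on isomorphism classes \cite{Gr,Sh}.

A {\em Euclidean dataset} is a finite subset of some $\R^n$ with the Euclidean distance and the normalized counting measure. We call a space $Y$ {\em principal} if it is a $d_{conc}$-limit of Euclidean datasets. Riemannian manifolds are always connected, complete, of class $C^\infty$ and without boundary, and they carry the geodesic distance.

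If $X$ and $Y$ lie in a common metric space and $\Pr[d(x,y)>\e]<\e$, then $d_{conc}(X,Y)\leq\e$, because features extend to the ambient space. Hence every space is a limit of its own finite subsets, suitably weighted, and every probability measure on $\R^n$ defines a principal space.

\subsection{Flat finite spaces}

The {\em Wasserstein distance} $W(\alpha,\beta)$ between probability measures on $\R^n$ is the infimum of $({\mathbb E}\abs{\xi-\xi'}^2)^{1/2}$ over all couplings of $\xi\sim\alpha$ and $\xi'\sim\beta$. A finite metric space $\{y_1,\dots,y_k\}$ with distances $d_{ij}$ is {\em flat} \cite{Zo} if for every $\eta>0$ there are finitely supported probability measures $\alpha_i$ on some $\R^n$ with
\begin{equation}\label{eq:flat}
\abs{W(\alpha_i,\alpha_j)-d_{ij}}\leq\eta\quad\mbox{for all }i,j.
\end{equation}

\begin{theorem}[Zolotov \cite{Zo}]\label{th:zo}
Finite subsets of the following spaces are flat: compact flat manifolds, and quotients of connected compact Lie groups with bi-invariant metrics by isometric actions of compact Lie groups.
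\end{theorem}

The second class includes all {\em biquotients}, that is, quotients of such a group $G$ by a closed subgroup of $G\times G$ acting freely by left and right translations.

\subsection{Tree comparison}

A metric space $Y$ {\em satisfies all tree comparisons} \cite{LPZ} if, whenever the vertices $u$ of a finite tree are labelled by points $y_u\in Y$, there are points $z_u$ of a Hilbert space with
\[\abs{z_u-z_{u'}}\geq d(y_u,y_{u'})\]
for all $u,u'$, and with equality when $u$ and $u'$ are adjacent.

\subsection{Pick functions}

A {\em Pick function} is a holomorphic function with $\im\varphi\geq0$ on the upper half-plane $\C_+$. Let $\Omega_\delta$ denote $\C$ with the real rays $\abs t\geq\delta$ removed. The facts below can be found in \cite{Do}.

\begin{theorem}[Loewner]\label{th:loewner}
Let $\varphi$ be a real $C^1$ function on $(-\delta,\delta)$. The following are equivalent.
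\begin{itemize}
\item The kernel $(\varphi(t)-\varphi(s))/(t-s)$, with the value $\varphi'(t)$ on the diagonal, is positive semidefinite.
\item $\varphi$ extends holomorphically to $\Omega_\delta$ and is a Pick function.
\item For a positive measure $\sigma$ on $[-1/\delta,1/\delta]$ of mass $\varphi'(0)$,
\begin{equation}\label{eq:loewner}
\varphi(t)=\varphi(0)+\int\frac{t}{1-\lambda t}\,d\sigma(\lambda).
\end{equation}
\end{itemize}
\end{theorem}

Every Pick function has a Nevanlinna representation
\begin{equation}\label{eq:nev}
\varphi(\tau)=b+\kappa\tau+\int\Bigl(\frac1{\lambda-\tau}-\frac{\lambda}{1+\lambda^2}\Bigr)d\rho(\lambda),
\end{equation}
with $b\in\R$, $\kappa\geq0$ and $\rho$ a positive measure on $\R$. On an interval across which $\varphi$ continues meromorphically with real values, $\rho$ consists of atoms at the poles, whose masses are minus the residues.

\subsection{Grauert tubes}

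A complex structure on the tangent bundle $TM$ of a Riemannian manifold is {\em adapted} if for every geodesic $\gamma$ the map
\[\C\ni s+it\mapsto t\gamma'(s)\in TM\]
is holomorphic. For a closed real analytic Riemannian manifold such a structure exists near the zero section \cite{GS,LS,Sz}. One says that $M$ has an {\em entire Grauert tube} if it exists on all of $TM$.

\section{Main results}

\subsection{Which spaces are principal}

\begin{theorem}\label{th:class}
A space with metric and measure $(Y,d,\nu)$ is principal if and only if all its finite subsets are flat.
\end{theorem}

\begin{proof}
{\em Necessity.} Fix distinct points $y_1,\dots,y_k$ and a number $0<\eta<1/2$ smaller than their mutual distances. Let $B_i$ be the ball of radius $\eta/4$ about $y_i$, and put $\e=\eta\min_i\nu(B_i)/4k$. Choose a Euclidean dataset $X$ with $d_{conc}(X,Y)<\e$, and random points $x,y$ witnessing this. Let $\mu_i$ be the law of $x$ given $y\in B_i$. Given $y\in B_i$, two matched features differ by more than $\e$ with probability less than $\eta/4k$.

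Let $f_i$ match the feature $d(y_i,\cdot)$, and put
\[A_j=\{x\in X\colon \abs{f_i(x)-d_{ij}}\leq\eta/2\mbox{ for all }i\}.\]
Then $\mu_j(A_j)\geq1-\eta$, and the values of $f_i$ show that $\dist(A_i,A_j)\geq d_{ij}-\eta$.

Next let $A\subseteq X$ have $\mu_i(A)>\eta$, and let $h$ match $\dist(\cdot,A)$. Some outcome has $x\in A$, $y\in B_i$ and $h(y)\leq\e$. Hence $h\leq d_{ij}+\eta/2+\e$ on $B_j$, and so $\dist(\cdot,A)\leq d_{ij}+\eta$ with $\mu_j$-probability at least $1-\eta$. It follows that for every $A\subseteq X$
\[\mu_i(A)\leq\mu_j\{\dist(\cdot,A)\leq d_{ij}+\eta\}+\eta.\]
By Strassen's theorem \cite{St}, there is a coupling of $\mu_i$ and $\mu_j$ in which the distance exceeds $d_{ij}+\eta$ with probability at most $\eta$.

The exceptional distances could be very large, so we truncate them. Since the Gaussian kernel is positive definite, for each $\Lambda>0$ there is a map $\Theta$ from $X$ to a Euclidean space with
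\[\abs{\Theta x-\Theta x'}^2=\Lambda\bigl(1-e^{-\abs{x-x'}^2/\Lambda}\bigr)\leq\min\{\Lambda,\abs{x-x'}^2\}.\]
For $i\neq j$, the image measures $\alpha_i=\Theta_*\mu_i$ satisfy
\begin{align*}
W(\alpha_i,\alpha_j)^2&\leq(d_{ij}+\eta)^2+\Lambda\eta,\\
W(\alpha_i,\alpha_j)^2&\geq(1-2\eta)\Lambda\bigl(1-e^{-(d_{ij}-\eta)^2/\Lambda}\bigr).
\end{align*}
Both bounds tend to $d_{ij}^2$ as first $\eta\to0$ and then $\Lambda\to\infty$.

{\em Sufficiency.} We may assume that $Y=\{y_1,\dots,y_k\}$. Take measures $\alpha_i$ as in (\ref{eq:flat}). Draw $y=y_i$ according to $\nu$, and then put
\[x=N^{-1/2}(\xi_1,\dots,\xi_N)\in\R^{nN},\]
where the $\xi_l$ are independent with law $\alpha_i$. Let $\mu_i$ be this conditional law of $x$, and let $X_N$ be the principal space defined by the unconditional law.

On the support of $\mu_i$, the squared distance is at most a constant times the normalized Hamming distance between the $N$-tuples. By concentration in Hamming products \cite{L}, each feature $f$ is close in $\mu_i$-probability to its mean $\bar f_i$ when $N$ is large, uniformly in $f$. Coupling the coordinates optimally gives $\abs{\bar f_i-\bar f_j}\leq d_{ij}+\eta$. Therefore the feature $h(y_i)=\min_j(\bar f_j+d_{ij})$ is within $\eta$ of $\bar f_i$ at $y_i$.

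Conversely, let $h$ be a feature of $Y$, and let $e(x)$ be the empirical measure of $\xi_1,\dots,\xi_N$. We have $W(e(x),e(x'))\leq\abs{x-x'}$, so
\[f(x)=\min_j\bigl(h(y_j)+W(e(x),\alpha_j)\bigr)\]
is a feature. By the law of large numbers, it converges in $\mu_i$-probability to a value within $\eta$ of $h(y_i)$, uniformly in $h$. Thus $d_{conc}(X_N,Y)\leq2\eta$ for large $N$.
\end{proof}

Being principal is therefore a property of the metric alone, and we no longer mention the measure.

\begin{corollary}\label{c:tree}
A principal space satisfies all tree comparisons.
\end{corollary}

\begin{proof}
Represent the labels of a tree by measures as in (\ref{eq:flat}), and glue optimal couplings along the edges. This gives random vectors, one for each vertex, whose $L^2$ distances are at least the Wasserstein distances, with equality on edges. Let $\eta\to0$ and pass to a limit of these finite configurations.
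\end{proof}

\begin{example}
By Theorems \ref{th:zo} and \ref{th:class}, circles, round spheres, projective spaces and Grassmannians are principal with their standard geodesic distances. A graph with a branch point and the path metric is not. Indeed, it contains three points at distance $r$ from the branch point and $2r$ from each other, which violates the comparison for the tripod.
\end{example}

\begin{remark}
The choice of distance matters. A compact submanifold of $\R^n$ with the {\em chordal} distance is trivially principal. So is $(Y,\sqrt d)$ for every $Y$, since square roots of finite metrics are flat \cite{ANN}. Below we ask when the data reproduce the manifold's own geodesic distance.
\end{remark}

\subsection{The rigidity theorem}

The {\em conjugate radius} of a manifold is the infimum of lengths of geodesic segments with conjugate endpoints. It is at least the injectivity radius.

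\begin{theorem}\label{th:main}
Let $M$ be a principal Riemannian manifold or, more generally, one that satisfies all tree comparisons. Then:
\begin{enumerate}
\item[(i)] the metric of $M$ is real analytic, with respect to an analytic atlas of normal charts;
\item[(ii)] $M$ has an entire Grauert tube;
\item[(iii)] each map $\exp_p\colon T_pM\to M$ is $1$-Lipschitz on the whole tangent space;
\item[(iv)] the sectional curvatures satisfy $0\leq K\leq12/c^2$, where $c$ is the conjugate radius.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections. Throughout, $M$ satisfies all tree comparisons and $m=\dim M$.

\subsection{Lifting geodesics to straight lines}

The first lemma is a variant of \cite[Theorem 1.6]{LPZ}.

\begin{lemma}\label{l:model}
There are a nonempty subset $Z$ of a Hilbert space $H$ and a $1$-Lipschitz map $\pi\colon Z\to M$ such that for all $z\in Z$ and $q\in M$ some $z'\in\pi^{-1}(q)$ satisfies $\abs{z-z'}=d(\pi z,q)$.
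\end{lemma}

\begin{proof}
Consider the tree of all finite sequences in $M$ with a fixed first term. Each sequence is joined to its extensions by one term and is labelled by its last term. Every finite subtree containing the root has a comparison configuration with the root at $0$. The inner product of two given vertices is bounded independently of the subtree. By Tychonoff's theorem these Gram matrices have a cluster point, a positive semidefinite kernel on the whole tree. It defines a comparison configuration $(z_u)$ for the whole tree. Let $Z=\{z_u\}$, and let $\pi(z_u)$ be the label of $u$. The comparison inequalities make $\pi$ well defined and $1$-Lipschitz, and the edges provide the points $z'$.
\end{proof}

\begin{lemma}\label{l:lift}
For each $z\in Z$, with $p=\pi z$, there is a linear isometric embedding $L_z\colon T_pM\to H$ such that the following hold for all $x\in T_pM$.
\begin{enumerate}
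\item[(a)] The point $\zeta=z+L_zx$ is in $Z$, and $\pi\zeta=\exp_px$.
\item[(b)] If $\gamma(t)=\exp_ptx$, then $L_\zeta\gamma'(1)=L_zx$.
\item[(c)] $d(\exp_p)_x=L_\zeta^*L_z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $r>0$ so that geodesic segments of length $2r$ centred at $p$ are minimizing. For $\abs v\leq r$, call $\lambda\in H$ a {\em lift} of $v$ if $\abs\lambda=\abs v$ and $z+\lambda\in\pi^{-1}(\exp_pv)$. Lifts exist by Lemma \ref{l:model}. If $v,v'$ point in opposite directions, any lifts of them satisfy
\[\abs{\lambda-\lambda'}\geq d(\exp_pv,\exp_pv')=\abs\lambda+\abs{\lambda'},\]
so they also point in opposite directions. Hence the lift $\lambda(v)$ is unique, and $\lambda(tv)=t\lambda(v)$ for $\abs t\leq1$. As $t\downarrow0$,
\[t\abs{\lambda(v)-\lambda(w)}\geq d(\exp_ptv,\exp_ptw)=t\abs{v-w}+o(t).\]
Thus $\ip{\lambda(v)}{\lambda(w)}\leq\ip vw$, and replacing $w$ by $-w$ gives equality. So $\lambda$ is the restriction of a linear isometric embedding $L_z$.

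Statement (a) now holds for $\abs x\leq r$. For short $x$, the vector $-L_zx$ is a lift of $-\gamma'(1)$ at $\zeta$, so (b) follows from uniqueness. The radius $r$ can be chosen uniformly along a compact geodesic segment. Advancing along the segment in short steps proves (a) and (b) for all $x$.

For (c), let $q=\exp_px$ and $w\in T_pM$, and let $y\in T_qM$ be short. By (a),
\[d\bigl(\exp_p(x+sw),\exp_qy\bigr)^2\leq\abs{sL_zw-L_\zeta y}^2,\]
with equality at $s=0$. Both sides are smooth near $s=0$, so their derivatives there agree. By the first variation formula this says $\ip{d(\exp_p)_xw}{y}=\ip{L_zw}{L_\zeta y}$.
\end{proof}

Part (iii) of Theorem \ref{th:main} follows from (a), because $\pi$ is $1$-Lipschitz.

\subsection{Jacobi fields and Loewner's theorem}

Let $v\in T_pM$ be any vector and $\gamma(t)=\exp_ptv$. Identify the tangent spaces along $\gamma$ with $T_pM$ by parallel transport. The Jacobi equation becomes $J''+R(t)J=0$, with $R(t)$ symmetric. Let $C=C_v$ and $S=S_v$ be its matrix solutions with
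\[C(0)=S'(0)=I,\qquad C'(0)=S(0)=0.\]
The fundamental matrix is symplectic, which gives $SC^T=CS^T$ and $S'C^T-C'S^T=I$. Therefore
\begin{equation}\label{eq:prop}
J(t,s)=S(t)C(s)^T-C(t)S(s)^T
\end{equation}
is the solution that vanishes at $t=s$ with derivative $I$. In other words, it is $t-s$ times the differential of $\exp_{\gamma(s)}$ at $(t-s)\gamma'(s)$.

Choose $\delta>0$ so that $C(t)$ is invertible for $\abs t<\delta$. One $\delta$ serves for all $v$ in a compact subset of $TM$. Put
\[Q_v(t)=C(t)^{-1}S(t).\]
This is a symmetric matrix, with $Q_v(0)=0$ and $Q_v'(0)=I$.

\begin{lemma}\label{l:pick}
The function $Q_v$ extends holomorphically to $\Omega_\delta$, and $\im Q_v$ is positive definite on $\C_+$. For each real unit vector $w$ there is a probability measure $\sigma$ on $[-1/\delta,1/\delta]$ with
\begin{equation}\label{eq:rep}
\ip{Q_v(t)w}{w}=\int\frac{t}{1-\lambda t}\,d\sigma(\lambda).
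\end{equation}
\end{lemma}

\begin{proof}
Take $z\in\pi^{-1}(p)$, and write $z_t=z+tL_zv$ and $L_t=L_{z_t}$. By Lemma \ref{l:lift}(b), $z_t=z_s+L_s((t-s)\gamma'(s))$. So Lemma \ref{l:lift}(c) gives
\[J(t,s)=(t-s)L_t^*L_s.\]
On the other hand, by (\ref{eq:prop}),
\[Q_v(t)-Q_v(s)=C(t)^{-1}J(t,s)\,C(s)^{-T}.\]
Differentiating at $t=s$ yields $Q_v'=(C^TC)^{-1}$. With $k_t=L_tC(t)^{-T}$ we obtain
\begin{equation}\label{eq:key}
\frac{Q_v(t)-Q_v(s)}{t-s}=k_t^*k_s,\qquad Q_v'(t)=k_t^*k_t.
\end{equation}
Thus the divided differences of $\ip{Q_v(t)w}w$ form the Gram kernel of the vectors $k_tw\in H$. Theorem \ref{th:loewner} gives (\ref{eq:rep}). The right-hand side is holomorphic on $\Omega_\delta$ and has strictly positive imaginary part on $\C_+$. Polarization extends all the entries of $Q_v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
For small $x\in T_pM$ put $F(x)=Q_x(1)$. This is a smooth function with $F(0)=I$, and rescaling time shows that $Q_x(t)=tF(tx)$. For unit vectors $v,w$ and $\abs t<\delta$, Eq. (\ref{eq:rep}) gives
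\[\ip{F(tv)w}w=\sum_{n\geq0}t^n\int\lambda^n\,d\sigma(\lambda).\]
So the Taylor series of $\ip{F(x)w}w$, grouped into homogeneous polynomials, converges to this function for $\abs x<\delta$, and its term of degree $n$ is bounded by $(\abs x/\delta)^n$. By the polarization inequality, the associated symmetric $n$-linear form has norm at most $(e/\delta)^n$. The term is therefore bounded by $(2e\abs x/\delta)^n$ for complex $x$. The series converges uniformly on a complex ball, and $F$ is analytic near $0$.

In normal coordinates at $p$, the metric tensor is
\[g_x=S_x(1)^TS_x(1)=Q_x(1)\,Q_x'(1)^{-1}Q_x(1).\]
Here $Q_x(1)=F(x)$ and $Q_x'(1)=F(x)+dF_x(x)$, so $g$ is analytic near $0$. The transition maps between these small normal charts are isometries of analytic metrics. They commute with the exponential maps, and hence are analytic.
\end{proof}

\subsection{Complex time}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
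Fix $v_0\in TM$. We use analytic coordinates near $v_0$, an analytic orthonormal frame on $M$, and one $\delta$ for all nearby $v$.

We first show that $Q_v(\tau)$ is jointly analytic near each point $(v_0,\tau)$, $\tau\in\Omega_\delta$. The map $\chi(\zeta)=2\delta\zeta/(1+\zeta^2)$ takes the unit disc conformally onto $\Omega_\delta$. Write
\[Q_v(\chi(\zeta))=\sum_n a_n(v)\zeta^n.\]
By (i) and the analytic dependence of solutions of differential equations on parameters, $Q$ is jointly analytic near $(v_0,0)$. So the $a_n$ extend holomorphically to a fixed polydisc about $v_0$, where $\|a_n\|\leq B^{n+1}$ for some $B$. For real $v$, Eq. (\ref{eq:rep}) bounds $Q_v$ on compact subsets of $\Omega_\delta$ uniformly in $v$. Hence $\|a_n(v)\|\leq B_\e e^{\e n}$ for real $v$ and every $\e>0$.

Apply the two-constants theorem in one variable at a time. On a smaller polydisc it gives
\[\|a_n\|\leq(B_\e e^{\e n})^{\theta}B^{(n+1)(1-\theta)},\]
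where $\theta$ is independent of $n$ and tends to $1$ as the polydisc shrinks. On a small enough polydisc, then, $\|a_n\|=O(e^{2\e n})$, and the series converges uniformly for $\abs\zeta\leq e^{-3\e}$. As $\e$ is arbitrary, joint analyticity follows.

We now construct the complex structure, following \cite{LS,HK}. A tangent vector to $TM$ at $v\in T_pM$ is a pair $(a,b)=(J(0),J'(0))$ of initial values of a Jacobi field along $\exp_ptv$. Define a $1$-form with values in $T_pM\otimes\C$ by
\[\omega^\tau(a,b)=a+Q_v(\tau)b.\]
For small real $\tau$, we have $C_v(\tau)\,\omega^\tau(a,b)=J(\tau)$, and this is the differential of the submersion $v\mapsto\exp\tau v$ from $TM$ to $M$. So the kernel of $\omega^\tau$ is integrable, and its components satisfy
\[d\omega_j^\tau\wedge\omega_1^\tau\wedge\dots\wedge\omega_m^\tau=0,\qquad j=1,\dots,m.\]
The left-hand side is holomorphic in $\tau\in\Omega_\delta$, so the identity persists at $\tau=i$.

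The form $\omega^i$ is defined on all of $TM$. Since $\im Q_v(i)$ is invertible, it is a real linear isomorphism from $T_v(TM)$ onto $T_pM\otimes\C$. It thus defines an almost complex structure, which is integrable by the above identity and the Newlander--Nirenberg theorem.

Finally, $Q_v(\tau)v=\tau v$ and $Q_0(\tau)=\tau I$. The partial derivatives of the map $s+it\mapsto t\gamma'(s)$ are $(\gamma',0)$ and $(0,\gamma')$, and $\omega^i$ sends them to $\gamma'$ and $i\gamma'$. So this map is holomorphic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(iv)]
Let $v,w$ be orthonormal and $K=\ip{R(0)w}w$. The matrix $P=-Q_v^{-1}$ is holomorphic on $\C_+$, and $\im P=P^*(\im Q_v)P$ is positive definite there. By (i), $C$ and $S$ are holomorphic near the real axis, so $P$ continues meromorphically across the whole axis as $-S^{-1}C$. We may assume $c>0$. Fix a finite $c'\in(0,c]$. The only pole of $P$ in $(-c',c')$ is at $0$, where
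\[P(t)=-I/t+tR(0)/3+O(t^2).\]
Removing the atom at $0$ in (\ref{eq:nev}), we see that $\varphi(t)=\ip{P(t)w}w+1/t$ is a Pick function holomorphic on $\Omega_{c'}$. By Theorem \ref{th:loewner}, $K/3=\varphi'(0)\geq0$, and for $0<t<c'$
\[\varphi(t)-\varphi(-t)=\int\frac{2t}{1-\lambda^2t^2}\,d\sigma(\lambda)\geq\frac{2tK}3.\]
By (\ref{eq:prop}), the symmetric matrix $P(t)-P(-t)$ equals $S(t)^{-1}J(t,-t)S(-t)^{-T}$. It is therefore invertible for $0<2t<c'$. It is negative definite for small $t$, hence on this whole interval. Thus $2tK/3<2/t$ there, and $K\leq12/c'^2$.
\end{proof}

\subsection{The shapes that remain}

\begin{corollary}
Two simply connected principal Riemannian manifolds with isometric nonempty open subsets are isometric. On a closed manifold of dimension $m\geq2$, the principal metrics form a closed nowhere dense set in the $C^\infty$ topology.
\end{corollary}

\begin{proof}
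Local isometries between complete simply connected analytic manifolds extend globally \cite[Ch. VI]{KN}. This gives the first claim.

The set of principal metrics is closed because flatness of finite spaces passes to limits. Given a principal metric $g$, take a short geodesic segment $\gamma$ and a bump function $\psi$ supported near its midpoint. Put $u=\e\psi\dist(\cdot,\gamma)^2$. Both $u$ and $du$ vanish on $\gamma$, so $\gamma$ remains a unit speed geodesic for $e^{2u}g$. The scalar curvature along $\gamma$ changes by $-4(m-1)^2\e\psi$, which is not an analytic function of arc length. By Theorem \ref{th:main}(i), $e^{2u}g$ is not principal for any $\e\neq0$.
\end{proof}

\begin{example}
A smooth sphere of revolution, scaled so that its metric is $dr^2+a(r)^2d\theta^2$ with $0\leq r\leq\pi$, is principal if and only if
\[a(r)^2=\frac{\sin^2r}{1+\kappa\sin^2r}\quad\mbox{for some }\kappa\geq0.\]
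This is the family that Sz\H{o}ke \cite{Sz} found in his study of Grauert tubes.

To see the necessity, follow a meridian from a pole. The normal component of $S$ is $a$, extended to an odd $2\pi$-periodic function. The normal component of $P$ is then a meromorphic Pick function with derivative $1/a^2$. Its poles are the points $j\pi$, and its residues are $-1$ because $\abs{a'(j\pi)}=1$. By (\ref{eq:nev}),
\[\frac1{a(r)^2}=\kappa+\sum_{j\in{\mathbf Z}}\frac1{(r-j\pi)^2}=\kappa+\frac1{\sin^2r}.\]
Conversely, for $\kappa>0$ this metric is the quotient, by simultaneous rotation, of the product of $\s^2=SO(3)/SO(2)$ and a circle of radius $\kappa^{-1/2}$. So Theorems \ref{th:zo} and \ref{th:class} apply.
\end{example}

Recall that a simply connected closed manifold is {\em rationally elliptic} if $\bigoplus_j\pi_j(M)\otimes{\mathbf Q}$ has finite dimension.

\begin{theorem}\label{th:top}
Let $M$ be a closed principal Riemannian manifold of dimension $m$. Its geodesic flow has zero topological entropy, and its rational Betti numbers add up to at most $2^m$. If $M$ is simply connected, it is rationally elliptic. In low dimensions, the closed manifolds that admit a principal Riemannian metric are exactly the following.
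\begin{itemize}
\item For $m=2$: the sphere, the projective plane, the torus and the Klein bottle.
\item For $m=3$: the manifolds that are isometric quotients of $\s^3$, $\s^2\times\R$ or $\R^3$.
\item For $m=4$, simply connected, up to homeomorphism: $\s^4$, $\C P^2$, $\s^2\times\s^2$, $\C P^2\#\C P^2$ and $\C P^2\#\overline{\C P}{}^2$.
\item For $m=5$, simply connected: $\s^5$, the two $\s^3$-bundles over $\s^2$, and $SU(3)/SO(3)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $n_\ell(p,q)$ count the geodesics of length at most $\ell$ from $p$ to $q$. By Theorem \ref{th:main}(iii), uniformly in $p$,
\[\int_Mn_\ell(p,q)\,dq=\int_{\abs x\leq\ell}\abs{\det d(\exp_p)_x}\,dx=O(\ell^m).\]
By Ma\~n\'e's formula, the entropy is the exponential growth rate of $\iint n_\ell$, so it vanishes. If $M$ is simply connected, a theorem of Gromov bounds the sum of the first $j$ Betti numbers of its loop space by $n_{Bj}(p,q)$, for a constant $B$ and almost all $q$. (For both results see \cite{Pa}.) These sums therefore grow polynomially, and $M$ is rationally elliptic. This in turn implies $\sum_jb_j(M)\leq2^m$ and $b_2(M)\leq m/2$ \cite[\S\S32--33]{FHT}.

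In general, since $K\geq0$, the universal cover splits isometrically as $N\times\R^l$ with $N$ closed, and a finite cover of $M$ is diffeomorphic to $N\times T^l$ \cite{CG}. The differentials of the exponential maps of $N$ again have norm at most $1$. The previous paragraph applies to $N$, and $\sum_jb_j(M)\leq2^{m-l}2^l$.

Nothing outside the lists can occur. For $m=2$ this follows from $K\geq0$ and the Gauss--Bonnet formula, and for $m=3$ from Hamilton's classification of closed manifolds of nonnegative Ricci curvature \cite{Ha}. For $m=4$ it follows from $b_2\leq2$ and Freedman's classification \cite{Fr}. For $m=5$, the four manifolds listed are the only simply connected ones that carry a metric of zero entropy \cite{PP}.

Everything in the lists does occur, by Theorems \ref{th:zo} and \ref{th:class}. These cover flat manifolds and quotients of $\s^3$ directly. The sphere $\s^2$ and the projective plane are quotients of $SO(3)$. The four closed manifolds modelled on $\s^2\times\R$ are quotients of $SO(3)\times\s^1$ by isometric actions of $SO(2)$ or $O(2)$. The manifolds listed for $m=4,5$ are all biquotients \cite{DV}.
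\end{proof}

\subsection{\label{ss:other}Some related results}

$\bullet$ {\em Concentration to a nontrivial space.} The picture of concentrated, nearly parallel fibres behind Theorem \ref{th:class} is Gromov's \cite{Gr}. See \cite{Sh} for its development and for the stability of lower curvature bounds under $d_{conc}$. The use of the Wasserstein distance from an empirical measure as a feature comes from Gozlan \cite{Go}.

$\bullet$ {\em Tree comparison.} Lebedeva, Petrunin and Zolotov \cite{LPZ} showed that manifolds satisfying all tree comparisons have nonnegative curvature and convex tangent injectivity loci, and obey a strong form of the Ma--Trudinger--Wang inequality. Lebedeva \cite{Le} showed that such a manifold is flat if it has a flat open subset. These results need only trees with two branch points. The idea of lifting tangent vectors together with their opposites is also from \cite{LPZ}. Identity (\ref{eq:key}) uses arbitrarily many branch points along one geodesic, and this is what forces analyticity.

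$\bullet$ {\em Entire Grauert tubes.} Lempert and Sz\H{o}ke \cite{LS} derived the Pick property of $Q_v$, and nonnegative curvature, from the existence of an entire tube. We obtain the Pick property from distances alone and deduce the tube. Aguilar \cite{Ag} constructed entire tubes for quotients by isometric group actions, while Theorem \ref{th:main} assumes neither a group nor analyticity. Chen \cite{Ch} proved that an entire tube implies rational ellipticity, so that part of Theorem \ref{th:top} also follows from Theorem \ref{th:main}(ii).

\section{Conclusions}

Gromov's distance lets Euclidean data have principal manifolds that fit in no Euclidean space, and we have described exactly which spaces arise. When the limiting distance is Riemannian, the choice is narrow. The metric is analytic, the Grauert tube is entire, and in low dimensions the topology can be listed. Thus, in applying the continuity axiom of \cite{Pe07} to vector data, one cannot take an arbitrary manifold with its geodesic distance as a model. For a generic one there is an error that no increase in sample size or ambient dimension will remove.

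Our results have two limitations. First, they are qualitative: we give no bounds on the size or ambient dimension of a dataset approximating a given principal space. Second, we have not proved a converse to Theorem \ref{th:main}. The example above shows that a sphere of revolution is principal exactly when it belongs to Sz\H{o}ke's family. It would be interesting to know whether every closed manifold with an entire Grauert tube is a limit of Euclidean datasets.

\begin{thebibliography}{99}

\bibitem{Ag} R. M. Aguilar, ``Symplectic reduction and the homogeneous complex Monge--Amp\`ere equation,'' {\em Ann. Global Anal. Geom.}, vol. 19, 2001.

\bibitem{ANN} A. Andoni, A. Naor and O. Neiman, ``Snowflake universality of Wasserstein spaces,'' {\em Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 51, 2018.

\bibitem{CG} J. Cheeger and D. Gromoll, ``On the structure of complete manifolds of nonnegative curvature,'' {\em Ann. of Math.}, vol. 96, 1972.

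\bibitem{Ch} X. Chen, ``Riemannian manifolds with entire Grauert tube are rationally elliptic,'' {\em Geom. Topol.}, vol. 28, 2024.

\bibitem{DV} J. DeVito, ``The classification of compact simply connected biquotients in dimensions 4 and 5,'' {\em Differential Geom. Appl.}, vol. 34, 2014.

\bibitem{Do} W. F. Donoghue, {\em Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.

\bibitem{FHT} Y. F\'elix, S. Halperin and J.-C. Thomas, {\em Rational Homotopy Theory}. Springer, 2001.

\bibitem{Fr} M. H. Freedman, ``The topology of four-dimensional manifolds,'' {\em J. Differential Geom.}, vol. 17, 1982.

\bibitem{Go} N. Gozlan, ``A characterization of dimension free concentration in terms of transportation inequalities,'' {\em Ann. Probab.}, vol. 37, 2009.

\bibitem{Gr} M. Gromov, {\em Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 1999.

\bibitem{GS} V. Guillemin and M. Stenzel, ``Grauert tubes and the homogeneous Monge--Amp\`ere equation,'' {\em J. Differential Geom.}, vol. 34, 1991.

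\bibitem{HK} B. C. Hall and W. D. Kirwin, ``Adapted complex structures and the geodesic flow,'' {\em Math. Ann.}, vol. 350, 2011.

\bibitem{Ha} R. S. Hamilton, ``Four-manifolds with positive curvature operator,'' {\em J. Differential Geom.}, vol. 24, 1986.

\bibitem{KN} S. Kobayashi and K. Nomizu, {\em Foundations of Differential Geometry}, vol. I. Interscience, 1963.

\bibitem{Le} N. Lebedeva, ``On open flat sets in spaces with bipolar comparison,'' {\em Geom. Dedicata}, vol. 203, 2019.

\bibitem{LPZ} N. Lebedeva, A. Petrunin and V. Zolotov, ``Bipolar comparison,'' {\em Geom. Funct. Anal.}, vol. 29, 2019.

\bibitem{L} M. Ledoux, {\em The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.

\bibitem{LS} L. Lempert and R. Sz\H{o}ke, ``Global solutions of the homogeneous complex Monge--Amp\`ere equation and complex structures on the tangent bundle of Riemannian manifolds,'' {\em Math. Ann.}, vol. 290, 1991.

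\bibitem{Pa} G. P. Paternain, {\em Geodesic Flows}. Birkh\"auser, 1999.

\bibitem{PP} G. P. Paternain and J. Petean, ``Minimal entropy and collapsing with curvature bounded from below,'' {\em Invent. Math.}, vol. 151, 2003.

\bibitem{Pe07} V. Pestov, ``Intrinsic dimension of a dataset: what properties does one expect?'' in {\em Proc. IJCNN}, 2007; arXiv:cs/0703125.

\bibitem{Pe08} V. Pestov, ``An axiomatic approach to intrinsic dimension of a dataset,'' {\em Neural Networks}, vol. 21, 2008.

\bibitem{Sh} T. Shioya, {\em Metric Measure Geometry}. European Math. Soc., 2016.

\bibitem{St} V. Strassen, ``The existence of probability measures with given marginals,'' {\em Ann. Math. Statist.}, vol. 36, 1965.

\bibitem{Sz} R. Sz\H{o}ke, ``Complex structures on tangent bundles of Riemannian manifolds,'' {\em Math. Ann.}, vol. 291, 1991.

\bibitem{Zo} V. Zolotov, ``Finite flat spaces,'' {\em Mathematika}, vol. 65, 2019; arXiv:1712.08177.

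\end{thebibliography}

\end{document}
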